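# Asymptotic Distributions of Kernel Regression Estimators for Data Transformed by Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension $d\ge2$, optimal transport to a uniform distribution plays the role of the CDF transform. We assume that the reference domain is bounded, smooth and convex, and that the population transport map is the gradient of a function that is smooth and strongly convex up to the boundary. Under the usual local conditions on the regression model, the kernel estimator based on randomized semi-discrete transport ranks has the same limiting distribution as the one based on the true ranks. This holds in every dimension $d\ge2$, whenever $nh^d\to\infty$ and $nh^{d+4}=O(1)$. The proof rests on two results about the empirical transport map. Its uniform error has exact order $(\log n/n)^{1/d}$ for $d\ge3$ and $\log n/\sqrt n$ for $d=2$. Its local averages are linear statistics, up to a remainder that can be much smaller than the spacing of the data. For ranks obtained by optimal assignment to well-spread reference points, we prove the uniform bound with a logarithmic loss, and the regression result under an extra bandwidth condition that admits the optimal bandwidth when $d\le3$.

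**Keywords:** kernel regression estimator, multivariate ranks, optimal transport, asymptotic distribution

## 1 Introduction, Literature Review and Objectives

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, let $Y$ be a real response, and let $\nu$ be the uniform distribution on a convex domain $\Omega$ of volume one. Suppose that $Q=\nabla\varphi$, with $\varphi$ convex, carries $\nu$ to the law of $X$. Then $Q$ is the optimal transport map for the squared distance, and $V=Q^{-1}(X)$ is the *transport rank* of $X$. The quantity to be estimated from a random sample $\{(X_i,Y_i)\}_{i=1}^n$ is
$$g(u_0)=E(Y\mid V=u_0).$$

The optimal map $Q_n$ from $\nu$ to the empirical distribution of the $X_i$'s equals $X_i$ on a convex cell $\Omega_i$ of volume $1/n$. Following Ghosal and Sen (2022) [12], draw $\hat V_i$ uniformly from $\Omega_i$, independently given the data. With kernel $K$ and bandwidth $h$, put
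$$\hat g(u_0)=\frac{\sum_{i=1}^n Y_iK((\hat V_i-u_0)/h)}{\sum_{i=1}^n K((\hat V_i-u_0)/h)}.\tag{1}$$
Let $\tilde g(u_0)$ be the same expression with the true ranks $V_i=Q^{-1}(X_i)$. Another common choice is the *assignment rank*: match the $X_i$'s to $n$ reference points in $\Omega$ with least total squared distance, and let $\hat V_i$ be the partner of $X_i$.

For $d=1$, (1) is essentially the estimator of Yang (1981) [26] and Stute (1984) [24]. Huang (2012) [20] studied kernel estimators on data transformed by empirical CDFs, and found that they have the same limiting distribution as under the true CDFs. He had two motivations. One was the conditional independence test of [19]. The other was that the variance of a kernel estimator is inversely proportional to the design density, so a clustered design should first be made uniform.

For a vector covariate, transforming each coordinate does not achieve this, because the copula density remains in the variance. Transport ranks, developed in [6, 8, 12, 18], do make the design uniform. (They are applied to regression residuals in [10], which is a different problem.) The difficulty is that they converge slowly. At the optimal bandwidth, the standard error of (1) is of order $n^{-2/(d+4)}$. The error of an individual rank is of order $n^{-1/d}$, which is larger when $d>4$.

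For smooth maps and $d\ge3$, the $L^2$ rate $n^{-1/d}$ of empirical transport maps is known [7, 12, 23]. Interpolation turns it into a uniform rate of only $n^{-2/(d(d+2))}$. The linearization of the matching problem was proposed in [4] and made rigorous at the level of costs in [1]. The closest results to ours are those of Goldman, Huesmann and Otto (2021) [16] and Goldman and Huesmann (2022) [15]. They give pointwise estimates and a quantitative linearization of the displacement for constant densities, away from boundaries or on a torus. Manole et al. (2023) [22] prove limit theorems on the torus when the data are smoothed before being transported. I know of no sharp uniform rate for non-constant densities on a domain with boundary, and of no limit theorem for (1) with $d\ge2$.

This paper shows that, for smooth designs on bounded domains, $\hat g$ and $\tilde g$ have the same limiting distribution in every dimension. Along the way it determines the exact uniform rate of $Q_n$.

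Two ideas are borrowed. The induction over scales in Section 3 follows the strategy of [16, 17]. Here it is carried out on the dual potentials, which accommodates variable densities and the boundary. Section 4 combines large-scale regularity with a Poincaré inequality in the data, as is done in homogenization [2, 14].

## 2 Approach and Main Results

Write $m(x)=E(Y\mid X=x)$, $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$, $N=nh^d$, $K_h=h^{-d}K(\cdot/h)$ and $K_i=K((\hat V_i-u_0)/h)$. Then $g=m\circ Q$ and
$$\hat g(u_0)-g(u_0)=\frac{N^{-1}\sum_iK_i\{Y_i-m(X_i)\}+N^{-1}\sum_iK_i\{m(X_i)-g(u_0)\}}{N^{-1}\sum_iK_i}.\tag{2}$$
The first sum is asymptotically normal given the design. To first order, the effect of estimating the ranks on the second sum is $\nabla m(Q(u_0))\cdot Z_n$, where
$$Z_n=\int K_h(u-u_0)\{Q_n(u)-Q(u)\}\,du .$$
The task is therefore to prove that $Z_n=o_P(N^{-1/2})$.

At the optimal bandwidth, a uniform bound on $Q_n-Q$ suffices for $d\le3$. Linearizing, and bounding the quadratic remainder in absolute value, suffices for $d\le7$. In higher dimensions there must be cancellation in the remainder, and we obtain it by calculating its variance and expectation.

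We use the following assumptions.

- **(A1)** $\Omega$ is bounded, open and convex, with $C^\infty$ boundary and volume one. Also $\varphi\in C^\infty(\bar\Omega)$, and $\nabla^2\varphi$ is positive definite on $\bar\Omega$.
- **(A2)** $K$ is nonnegative, even, $C^2$, supported in the unit ball, and integrates to one.
- **(A3)** $u_0\in\Omega$. Near $Q(u_0)$, $m$ is $C^2$, $\sigma^2$ is continuous and positive, and $E(|Y|^3\mid X)$ is bounded.
- **(A4)** $nh^d\to\infty$ and $nh^{d+4}=O(1)$.

By [3, 25], (A1) holds when $\Omega$ and the support of $X$ are smooth and uniformly convex and $X$ has a smooth positive density on its support. Let $W_\infty$ denote the $\infty$-Wasserstein distance, and put
$$\varepsilon_n=\frac{\log n}{\sqrt n},\quad r_n=\frac{(\log n)^{3/4}}{\sqrt n}\quad(d=2),\qquad \varepsilon_n=r_n=\Big(\frac{\log n}n\Big)^{1/d}\quad(d\ge3).$$

**Theorem 1.** *Assume (A1)–(A4), and let $\tau=\frac12\int t^\top\nabla^2g(u_0)t\,K(t)\,dt$.*

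*(i) For the ranks drawn from the cells $\Omega_i$,*
$$\sqrt{nh^d}\,\{\hat g(u_0)-g(u_0)-h^2\tau\}\ \xrightarrow{d}\ \mathcal N\Big(0,\ \sigma^2(Q(u_0))\int K^2\Big),$$
*and the same holds for $\tilde g$. At finitely many distinct points satisfying (A3), the convergence is joint and the limits are independent. If $h/\varepsilon_n\to\infty$, then also $\hat g(u_0)-\tilde g(u_0)=o_P(N^{-1/2})$.*

*(ii) For assignment ranks, suppose that the reference points are independent of the data and that their empirical distribution $\nu_n$ satisfies $W_\infty(\nu_n,\nu)=O_P(r_n)$. If $h/(r_n\log n)\to\infty$ and $N(r_n\log n)^2\to0$, then $\hat g(u_0)-\tilde g(u_0)=o_P(N^{-1/2})$.*

Independent uniform reference points satisfy the condition in (ii), by (8) below.

Let $D_n=\max_i\sup_{u\in\Omega_i}|u-V_i|$. This bounds $\max_i|\hat V_i-V_i|$, and it is comparable to $\sup_\Omega|Q_n-Q|$.

**Theorem 2.** *Assume (A1).*

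*(i) For each $\alpha>0$ there is $C$ such that $P(D_n>C\varepsilon_n)\le Cn^{-\alpha}$. There is $c_0>0$ such that $P(D_n\ge c_0\varepsilon_n)\to1$.*

*(ii) Let $\mu$ and $\nu'$ be probability measures on $\bar\Omega$ within $W_\infty$-distance $r>0$ of $\nu$, with $\mu$ finitely supported. Every coupling of $u\sim\nu'$ and $v\sim\mu$ that minimizes $E|u-Q(v)|^2$ satisfies*
$$|u-v|\le Cr\log(2+1/r)\quad\text{almost surely},$$
*where $C$ depends only on $\Omega$ and $\varphi$.*

Let $A=(\nabla^2\varphi)^{-1}$. Let $\zeta_h=(\zeta_{h,1},\dots,\zeta_{h,d})$ be the mean-zero solution of the linearized transport equation
$$\int_\Omega\nabla\zeta_{h,k}\cdot A\nabla\gamma=\int_\Omega K_h(u-u_0)\,\partial_k\gamma(u)\,du\qquad\text{for all }\gamma\in H^1(\Omega).\tag{3}$$

**Theorem 3.** *Assume (A1) and (A2), and fix $u_0\in\Omega$. There is $p=p(d)$ such that, if $h\to0$ and $h\ge\varepsilon_n(\log n)^p$,*
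$$Z_n=\frac1n\sum_{i=1}^n\zeta_h(V_i)+O_P\Big(\varepsilon_n^2\log^2n+\frac{\varepsilon_n(\log n)^p}{h\sqrt{nh^d}}\Big).$$
*Moreover $E|\zeta_h(V)|^2$ is $O(h^{2-d})$ for $d\ge3$ and $O(\log(1/h))$ for $d=2$.*

Theorems 2 and 3 are proved in Sections 3 and 4. Theorem 1 is deduced in Section 5.

## 3 Proof of Theorem 2

The sign $\lesssim$ hides constants that do not depend on $n$, on the scales, or on the measures being transported. Let $\lambda I\le\nabla^2\varphi\le\Lambda I$, $s_0=\operatorname{diam}\Omega$ and $\ell(s)=\log(2s_0/s)$. For $x\in\bar\Omega$ put $B(x,s)=\{y\in\Omega:|y-x|<s\}$. This set is convex, and for $s\le s_0$ it contains a ball of radius comparable to $s$.

### 3.1 Two analytic lemmas

A *test function at $(x,s)$*, $s\le s_0$, is a $C^1$ function $f$ that vanishes outside $B(x,15s)$ and satisfies
$$\textstyle\int f=0,\qquad|f|\le s^{-d},\qquad|\nabla f|\le s^{-d-1}.$$
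Let $\zeta_f$ be the mean-zero solution of $\int\nabla\zeta_f\cdot A\nabla\gamma=\int f\gamma$ for all $\gamma\in H^1(\Omega)$.

**Lemma 1.** *With $\varrho(y)=s+|y-x|$, we have $|\nabla^j\zeta_f|\lesssim s\varrho^{\,1-d-j}$ on $\bar\Omega$ for $j=0,1,2$. In particular $\|\zeta_f\|_2^2\lesssim s^{4-d}$ for $d\ge3$, and $\|\zeta_f\|_2^2\lesssim s^2\ell(s)$ for $d=2$.*

*Proof.* We use the standard local estimate for the conormal problem, valid up to the boundary (local boundedness and Schauder estimates; see [13]). If $\zeta$ solves the problem with right side $f$ in $B(y,2t)$, then on $B(y,t)$,
$$|\nabla\zeta|+t|\nabla^2\zeta|\lesssim t^{-d/2}\|\nabla\zeta\|_{L^2(B(y,2t))}+\sup_{B(y,2t)}\big(t|f|+t^2|\nabla f|\big).\tag{4}$$
Poincaré's inequality on $B(x,15s)$ gives $\|\nabla\zeta_f\|_2\lesssim s^{1-d/2}$. Thus (4) with $t=s$ gives the cases $j=1,2$ for $|y-x|\le60s$.

Next let $t\ge30s$, and let $G$ be a vector field vanishing on $B(x,t)$. Solve $\int\nabla\xi\cdot A\nabla\gamma=\int G\cdot\nabla\gamma$ for all $\gamma$. Then $\|\nabla\xi\|_2\lesssim\|G\|_2$, and (4) gives $|\nabla\xi|\lesssim t^{-d/2}\|G\|_2$ on $B(x,t/2)$. Since $f$ has mean zero,
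$$\Big|\int G\cdot\nabla\zeta_f\Big|=\Big|\int f\xi\Big|\lesssim st^{-d/2}\|G\|_2 .$$
Hence $\|\nabla\zeta_f\|_{L^2(\Omega\setminus B(x,t))}\lesssim st^{-d/2}$, and (4) gives the cases $j=1,2$ at the remaining points.

As $\partial\Omega$ is smooth and $d\ge2$, any two points of $B(x,2t)\setminus B(x,t)$ are joined in $\Omega$ by a path of length $\lesssim t$ that stays at distance $\gtrsim t$ from $x$. Summing the oscillations over dyadic $t$ gives the case $j=0$ up to an additive constant. The mean-zero condition makes that constant $O(s)$. ∎

**Lemma 2.** *For $\eta\in(0,1]$ and $s\le s_0$ there is a family $\mathcal F_s$ of at most $C_\eta s^{-d}$ test functions at scale $s$ such that, for all $x$ and all $\gamma\in H^1(\Omega)$,*
$$s^{-d}\inf_t\int_{B(x,6s)}(\gamma-t)^2\le C\eta^2s^{2-d}\int_{B(x,8s)}|\nabla\gamma|^2+C_\eta\max_f\Big(\int f\gamma\Big)^2.$$
*The maximum is over those $f\in\mathcal F_s$ that are test functions at $(x,s)$, and $C$ does not depend on $\eta$.*

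*Proof.* Take a maximal $\eta s$-separated set in $\bar\Omega$. For each of its points $y$, let $p_y$ be a smooth probability density, rescaled from a fixed one, on a ball of radius comparable to $\eta s$ inside $B(y,\eta s)$. Poincaré's inequality gives
$$\int_{B(y,\eta s)}\Big(\gamma-\int p_y\gamma\Big)^2\lesssim\eta^2s^2\int_{B(y,\eta s)}|\nabla\gamma|^2 .$$
These sets cover $\Omega$ with bounded overlap. Sum over those that meet $B(x,6s)$, and take $\mathcal F_s$ to consist of a suitable fixed multiple of the functions $p_y-p_{y'}$ with $|y-y'|\le14s$. ∎

### 3.2 A deterministic estimate

Let $\mu,\nu',r$ be as in Theorem 2(ii). Put $\iota=0$ if $\nu'=\nu$, and $\iota=1$ otherwise. Up to terms depending on one variable only, the cost $\frac12|u-Q(v)|^2$ equals
$$c(u,v)=\varphi(u)-\varphi(v)-Q(v)\cdot(u-v),\qquad \tfrac\lambda2|u-v|^2\le c(u,v)\le\tfrac\Lambda2|u-v|^2 .$$
By Kantorovich duality there are numbers $b(v)$, $v\in\operatorname{supp}\mu$, such that, with
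$$a(u)=\min_v\{c(u,v)+b(v)\},$$
the optimal coupling $\pi$ is concentrated on $\Sigma=\{(u,v):a(u)-b(v)=c(u,v)\}$.

The function $\varphi-a$ is a maximum of affine functions with slopes $Q(v)$, and $Q(v)$ is a subgradient at $u$ whenever $(u,v)\in\Sigma$. For almost every $u$ the minimizer $Tu$ is unique, and $\nabla a=Q-Q\circ T$. Define
$$D=\max_{\Sigma}|u-v|,\qquad \mathcal E(s)=\sup_x s^{-d}\int_{B(x,s)}|Tu-u|^2du .$$

Gluing couplings, we obtain random points $u\sim\nu$, $(u',v)\sim\pi$ and $v'\sim\mu$ with $|u'-u|\le r$ and $|v'-u|\le r$. Let $w=|v-Tu|$. If $\iota=0$, we take $u'=u$, so that $w=0$.

**Lemma 3.** *Let $s\le s_0$.*

*(a) There is a constant $\delta_1>0$ such that $\mathcal E(s)\le\delta_1s^2$ implies $D\le s$.*

*If $r\le s$ and $D\le s$, the following also hold.*

*(b) $w\le3s$, and $E[w;\,u\in B(x,s)]\lesssim\iota rs^d$ for all $x$.*

*(c) $\mathcal E(s)\lesssim rs+s^{-d-2}\sup_x\inf_t\int_{B(x,6s)}(a-t)^2$.*

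*(d) For every test function $f$ at scale $s$,*
$$\Big|\int fa+\int\zeta_f\,d(\mu-\nu)\Big|\lesssim\mathcal E(s)+\iota rs\,\ell(s).$$

*Proof.* (a) Suppose that $(u_1,v_1)\in\Sigma$ and $\Delta=|u_1-v_1|>s$. Put $\kappa=\lambda/(10\Lambda)$ and $t=\kappa s$. The point $y=u_1+t(v_1-u_1)/\Delta$ lies in $\bar\Omega$. For $u\in B(y,\kappa t)$, monotonicity of subgradients gives
$$\{Q(Tu)-Q(u)\}\cdot(u-u_1)\ge\{Q(v_1)-Q(u_1)\}\cdot(u-u_1)-4\Lambda t^2\ge(\lambda-5\Lambda\kappa)\Delta t .$$
So $|Tu-u|\gtrsim s$ on a subset of $B(u_1,s)$ of volume $\gtrsim s^d$. This is impossible if $\delta_1$ is small.

(b) The first bound is the triangle inequality. Let $\varphi^x$ be the maximum of those affine pieces of $\varphi-a$ whose index $v$ satisfies $|v-x|\le4s$, minus the linear function with slope $Q(x)$. It is convex and $O(s)$-Lipschitz on $\mathbb R^d$. If $u\in B(x,s)$, then $Q(Tu)-Q(x)$ and $Q(v)-Q(x)$ are subgradients of $\varphi^x$ at $u$ and $u'$, respectively.

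Subtract from $\varphi^x$ the corresponding supporting plane at $u$. The result is convex and nonnegative. On the ball of radius $2r$ about $u$, it is bounded by its largest value at the points $u\pm te_k$, where $t=2dr$. Hence
$$rw\lesssim\sum_{k=1}^d\{\varphi^x(u+te_k)+\varphi^x(u-te_k)-2\varphi^x(u)\}.$$
Each second difference is nonnegative, and its integral over any line segment in direction $e_k$ is $O(t^2s)$. Its integral over $B(x,s)$ is therefore $O(r^2s^d)$.

(c) Fix $x$, and subtract the minimizing constant $t$ from both $a$ and $b$. Let $\chi$ be a $1/s$-Lipschitz cutoff, equal to one within distance $3s$ of $x$ and to zero beyond $4s$. Since $v$ and $v'$ have the same law,
$$E\,\chi(v)\{a(u)-b(v)\}-E\,\chi(v')\{a(u)-b(v')\}=E\,\{\chi(v)-\chi(v')\}a(u).$$
Only $u\in B(x,6s)$ contributes. We have $a(u)-b(v')\le c(u,v')\lesssim r^2$. Because $a$ is $\Lambda s$-Lipschitz and $(u',v)\in\Sigma$, we also have $a(u)-b(v)\ge c(u,v)-Crs$.

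By (b), replacing $v$ by $Tu$ in a local mean square of $v-u$ costs a factor 2 and a term $O(rs)$. Cauchy–Schwarz on the right side now gives
$$s^{-d}\int_{B(x,s)}|Tu-u|^2\lesssim rs+\{\mathcal E(s)+rs\}^{1/2}\Big(s^{-d-2}\int_{B(x,6s)}a^2\Big)^{1/2}.$$
Take the supremum over $x$ and absorb $\mathcal E(s)$.

(d) We have $\int\zeta_f\,d(\mu-\nu)=E\{\zeta_f(v)-\zeta_f(u)\}$ and $Tu-u=-A\nabla a(u)+O(|Tu-u|^2)$. By Taylor's formula, Lemma 1 and $w\le3s$,
$$\zeta_f(v)-\zeta_f(u)=-\nabla\zeta_f\cdot A\nabla a(u)+O\big(s\varrho(u)^{-d-1}|Tu-u|^2+s\varrho(u)^{-d}w\big).$$
The first term has expectation $-\int fa$. Cover $\Omega$ by sets $B(y,s)$ with bounded overlap. The error is then bounded using (b), $\int s\varrho^{-d-1}\lesssim1$ and $\int\varrho^{-d}\lesssim\ell(s)$. ∎

Apply Lemma 2 to $a$ in (c), and use (d). If $r\le s$ and $D\le s$, then
$$\mathcal E(s)\le Crs+C\eta^2\mathcal E(s)+C_\eta s^{-2}\{\mathcal E(s)+\iota rs\,\ell(s)+\mathcal L(s)\}^2,$$
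where $\mathcal L(s)=\max_{f\in\mathcal F_s}|\int\zeta_f\,d(\mu-\nu)|$. Fix $\eta$ with $C\eta^2\le1/2$, and put
$$\theta(s)=\frac{\mathcal E(s)}{s^2},\qquad H(s)=\frac rs+\frac{\iota r\ell(s)}s+\frac{\mathcal L(s)}{s^2}.$$
The inequality becomes
$$\theta(s)\le C_1\{\theta(s)^2+H(s)+H(s)^2\}.\tag{5}$$

Choose $\delta\le\delta_1$ with $C_1\delta\le2^{-d-3}$. Then choose $\delta_*\le1$ with $2C_1\delta_*\le2^{-d-3}\delta$. If $\theta(s)\le\delta$ and $H(s)\le\delta_*$, then $D\le s$ by (a), so (5) applies and
$$\theta(s/2)\le2^{d+2}\theta(s)\le\delta .$$
To start the induction, optimality gives $Ec(u',v)\le Ec(u',v')\lesssim r^2$. Together with (b) at $s=s_0$, this gives $\theta(s_0)\lesssim r$, which is at most $\delta$ if $H(s_0)\le\delta_*$ and $\delta_*$ is small enough. One more use of (a) at the last scale proves that, for $0<s_*\le s_0$,
$$H(s)\le\delta_*\ \text{ for all } s=2^{-k}s_0\ge s_*,\ k\ge0\quad\Longrightarrow\quad D\le s_* .\tag{6}$$

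### 3.3 Upper bounds

For $s\ge r$, Lemma 1 gives
$$\Big|\int\zeta_f\,d(\mu-\nu)\Big|=|E\{\zeta_f(v')-\zeta_f(u)\}|\lesssim rs\,\ell(s).\tag{7}$$
Thus $H(s)\lesssim r\ell(s)/s$, and (6) proves part (ii).

For part (i), take $\nu'=\nu$ and let $\mu=\mu_n$ be the empirical distribution of the $V_i$'s. Then $D=D_n$ and $Q_n=Q\circ T$. García Trillos and Slepčev [11, Theorem 1.1] prove that, for samples from a density bounded above and below on a bounded connected Lipschitz domain, and for every $\alpha$, there is $C$ with
$$P\{W_\infty(\mu_n,\nu)>Cr_n\}\le Cn^{-\alpha}.\tag{8}$$

Over the dyadic scales $s\ge\varepsilon_n$, the families $\mathcal F_s$ contain polynomially many functions. Apply Bernstein's inequality to each, using Lemma 1. With probability $1-O(n^{-\alpha})$, at all these scales,
$$\mathcal L(s)\lesssim s^{2-d/2}\sqrt{\frac{\log n}n}+s^{2-d}\frac{\log n}n\quad(d\ge3),\qquad \mathcal L(s)\lesssim \frac{s\log n}{\sqrt n}+\frac{\log n}n\quad(d=2).$$
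In both cases $\mathcal L(s)\lesssim s\varepsilon_n$. So $H(s)\lesssim\varepsilon_n/s$, and (6) gives $D_n\lesssim\varepsilon_n$.

### 3.4 Lower bounds

Let $d\ge3$. Place a number of order $n/\log n$ of disjoint balls of volume $\log n/(2n)$ in $\Omega$. Each is free of $V_i$'s with probability about $n^{-1/2}$, and these events are negatively correlated. By Chebyshev's inequality, some ball is empty with probability tending to one. Then $D_n$ is at least its radius.

Let $d=2$ and $h=n^{-1/10}$, and take any $K$ satisfying (A2). Let $\mathcal U$ be a $\sqrt h$-separated set of order $1/h$ points in a fixed ball compactly contained in $\Omega$. For $y\in\mathcal U$, let $\zeta^y$ solve (3) with $u_0=y$ and $k=1$. The function $-h\,\partial_1K_h(\cdot-y)$ is a bounded multiple of a test function at $(y,h)$. By Lemma 3(d) and the upper bound, with probability tending to one,
$$C\sqrt n\,D_n\ge\max_{y\in\mathcal U}n^{-1/2}\sum_i\zeta^y(V_i)-O(\sqrt n\,\varepsilon_n^2/h).\tag{9}$$
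The last term tends to zero. By Lemma 1, $|\zeta^y|\lesssim1/h$ and $\|\zeta^y\|_2^2\lesssim\log n$.

Let $\chi$ be a smooth cutoff, equal to one on the unit ball and to zero outside radius 2. Let $\gamma$ be the average of the functions $(u-y)_1\chi((u-y)/t)$ over dyadic $t\in[h,\sqrt h/4]$. Their Hessians have bounded $L^2$ norms and are supported on disjoint annuli. Hence
$$\|\operatorname{div}(A\nabla\gamma)\|_2\lesssim(\log n)^{-1/2}.$$
By (3), $-\int\zeta^{y'}\operatorname{div}(A\nabla\gamma)$ equals one for $y'=y$ and zero for the other $y'\in\mathcal U$. So $\|\zeta^y\|_2$ and $\|\zeta^y-\zeta^{y'}\|_2$ are $\gtrsim\sqrt{\log n}$.

By Sudakov's inequality and Gaussian concentration, the Gaussian counterpart of the maximum in (9) is $\gtrsim\log n$ with probability tending to one. Finally, consider a maximum of $q$ normalized sums of i.i.d. centered vectors whose coordinates are bounded by $M\ge1$ and have variances bounded below. By [5, Proposition 2.1], its Kolmogorov distance from the Gaussian counterpart tends to zero if $M^6\log^7(qn)/n\to0$. This holds here, and Theorem 2 follows. ∎

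## 4 Proof of Theorem 3

Fix a coordinate $k$, and write $\zeta=\zeta_{h,k}$ and $\omega(y)=(h+|y-u_0|)^{-d}$. Lemma 1, applied to $-h\,\partial_kK_h(\cdot-u_0)$, gives the stated bound on $E\zeta(V)^2$. It also gives
$$|\nabla\zeta|\lesssim\omega,\qquad|\nabla^2\zeta(y)|\lesssim\omega(y)/(h+|y-u_0|).$$
Let $\mathcal G=\{D_n\le\varepsilon\}$, where $\varepsilon=C\varepsilon_n$ is chosen so that $P(\mathcal G^c)\lesssim n^{-\alpha}$ for a large $\alpha$.

For a $C^1$ function $\psi(u,v)$ put $J_\psi=\int_\Omega\psi(u,Tu)\,du$, and let
$$R(u,v)=\zeta(v)-\zeta(u)-\nabla\zeta(u)\cdot(v-u).$$
We have $Tu-u=A(Q_n-Q)(u)+O(D_n^2)$, and $Q_n-Q=-\nabla a$ is a gradient. So (3) gives, on $\mathcal G$,
$$\frac1n\sum_i\zeta(V_i)=\int\{\zeta(Tu)-\zeta(u)\}\,du=Z_{n,k}+J_R+O(\varepsilon^2\log n).\tag{10}$$
It remains to estimate the variance and the expectation of $J_R$.

### 4.1 Differentiation with respect to the data

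Let $F_{ij}$, $i<j$, be the common facet of $\Omega_i$ and $\Omega_j$ in $\Omega$. Put $x_{ij}=|X_j-X_i|$. The unit normal pointing into $\Omega_j$ is $\mathbf n=(X_j-X_i)/x_{ij}$. Let $\mathfrak m$ be the measure equal to $x_{ij}$ times surface measure on each $F_{ij}$.

This measure is the Laplacian of $\varphi-a$ in $\Omega$. On $B(x,t)$ it is therefore the Laplacian of the convex $O(t)$-Lipschitz function $\varphi^x$ from Lemma 3(b), built at scale $t$. Hence
$$\mathfrak m(B(x,t))\lesssim t^d\qquad\text{for }t\ge D_n.\tag{11}$$

For functions $\psi_1(u),\dots,\psi_n(u)$, define $[\psi]=(\psi_j-\psi_i)/x_{ij}$ on $F_{ij}$. For a function $\psi(u,v)$ we take $\psi_i=\psi(\cdot,V_i)$. Vectors $\gamma\in\mathbb R^n$ are treated as families of constant functions. Let $\Pi$ be the orthogonal projection in $L^2(\mathfrak m)$ onto the orthogonal complement of $\{[\gamma]:\gamma\in\mathbb R^n\}$. If the vector field $G$ is tangent to $\partial\Omega$, the divergence theorem gives
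$$\int[\psi]\,G\cdot\mathbf n\,d\mathfrak m=-\sum_i\int_{\Omega_i}\operatorname{div}(\psi_iG).\tag{12}$$

Suppose that the $V_i$'s are distinct. Since all cells have positive volume, the hyperplanes defining a given cell are distinct, and none of them supports $\Omega$. Integrals over the cells are therefore $C^1$ functions of the $V_i$'s and the weights $b_i=b(V_i)$ (see [9, 21]). Up to sign, the Jacobian of the volumes with respect to the weights is the Laplacian of a connected graph. By the implicit function theorem, the normalized optimal weights, and hence $J_\psi$, are $C^1$ functions of the data.

Move $V_i$ with velocity $\dot V_i$, and put $\dot c_i(u)=\nabla_vc(u,V_i)\cdot\dot V_i$. The facets move with normal velocity $[\dot c]+[\dot b]$. Since the volumes are preserved, this velocity is orthogonal to every $[\gamma]$, so it equals $\Pi[\dot c]$. Therefore
$$\dot J_\psi=\sum_i\int_{\Omega_i}\nabla_v\psi(u,V_i)\cdot\dot V_i\,du-\int(\Pi[\psi])\,[\dot c]\,d\mathfrak m.\tag{13}$$

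Let $\delta_i=\min_{j\ne i}|V_i-V_j|$. We have $|\nabla_vc(u,v)|\le\Lambda|u-v|$ and $x_{ij}\gtrsim\delta_i$. The convex cell $\Omega_i$ has perimeter $\lesssim D_n^{d-1}$. So (13) and Cauchy–Schwarz give
$$|\nabla_{V_i}J_\psi|^2\lesssim\Big(\int_{\Omega_i}|\nabla_v\psi(u,V_i)|\,du\Big)^2+\frac{D_n^{d+1}}{\delta_i}\int_{\partial\Omega_i}(\Pi[\psi])^2d\mathfrak m.\tag{14}$$
Since $P(\delta_i<t\mid V_i)\lesssim nt^d$, we have $E(\delta_i^{-q}\mid V_i)\lesssim n^{q/d}$ for $0<q<2$.

The functions $\psi$ used below have $C^1$ norm at most a fixed power of $n$. Also $\Pi$ is a contraction and $\mathfrak m(\Omega)\lesssim1$. Thus (14) gives $|\nabla_{V_i}J_\psi|^2\le n^{O(1)}/\delta_i$ for every configuration of distinct points. This has two consequences.

- $J_\psi\in H^1(\Omega^n)$, because the set where two points coincide has codimension $d\ge2$.
- By Hölder's inequality, $\mathcal G^c$ contributes $O(n^{-4})$ to every expectation below, once $\alpha$ is large enough.

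### 4.2 A local bound for the projection

Put $L=n\varepsilon^d$, which is $O(\log^2n)$, and $s=ML\varepsilon\log n$, where $M$ is a large constant. For $p\ge4$ and large $n$ we have $s\le h$. Hence $\omega$ varies by a bounded factor on each ball of radius $O(s)$.

**Lemma 4.** *On $\mathcal G$, if $|q|\le\omega$ on the facets, then for all $x$,*
$$s^{-d}\int_{B(x,s)}(\Pi q)^2d\mathfrak m\lesssim\omega(x)^2\log^2n .$$

*Proof.* Write $\Pi q=q-[\beta]$ with $\beta\in\mathbb R^n$, so that
$$\int([\beta]-q)[\gamma]\,d\mathfrak m=0\qquad\text{for all }\gamma\in\mathbb R^n.\tag{15}$$
By (11), it suffices to show that the finite quantity
$$\Theta=\sup_x\frac1{\omega(x)}\Big(s^{-d}\int_{B(x,s)}[\beta]^2d\mathfrak m\Big)^{1/2}$$
is $O(\log n)$. Fix $x$, and regard $\beta$ also as the step function equal to $\beta_i$ on $\Omega_i$.

*Step 1: energy inequality.* Let $\chi$ be a $1/s$-Lipschitz cutoff, equal to one within distance $2s$ of $x$ and to zero beyond $3s$. Use $\gamma_i=\chi(V_i)(\beta_i-t)$ in (15). On $F_{ij}$ we have $[\gamma]=\chi(V_j)[\beta]+(\beta_i-t)[\chi]$, with $|[\chi]|\lesssim1/s$. By Cauchy–Schwarz and (11),
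$$s^{-d}\int_{B(x,s)}[\beta]^2d\mathfrak m\lesssim\omega(x)^2\Theta+(\Theta+1)\,\omega(x)\frac Ws,\tag{16}$$
where $W^2=\inf_ts^{-d}\int_{B(x,4s)}(\beta_i-t)^2d\mathfrak m$.

*Step 2: smoothing.* Put $S(y)^2=\varepsilon^{-d}\int_{B(y,5\varepsilon)}[\beta]^2d\mathfrak m$. By Fubini's theorem, $\int_{B(x,15s)}S^2\lesssim s^d\Theta^2\omega(x)^2$.

The total variation measure of the step function $\beta$ is $|[\beta]|\,d\mathfrak m$. Let $\bar\beta_y$ be the mean of $\beta$ on $B(y,5\varepsilon)$. The $L^1$ Poincaré inequality and (11) give
$$\int_{B(y,5\varepsilon)}|\beta-\bar\beta_y|\lesssim\varepsilon^{d+1}S(y).$$
Let $\tilde\beta(y)$ be the average of $\beta$ over $B(y,\varepsilon)$ with a smooth weight, renormalized near $\partial\Omega$. Then $|\nabla\tilde\beta|\lesssim S$ and $|\tilde\beta(y)-\bar\beta_y|\lesssim\varepsilon S(y)$. A cell that meets $B(y,\varepsilon)$ lies in $B(y,5\varepsilon)$ and has volume $1/n$. For such a cell,
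$$|\beta_i-\tilde\beta(y)|\lesssim L\varepsilon S(y).$$

For each facet point $u$, average the square of this bound over $y\in B(u,\varepsilon)$, and integrate using (11). Then apply Lemma 2 to $\tilde\beta$, and replace $\tilde\beta$ by $\beta$ in the integrals against $f$ using the same bound. This gives
$$W\le C\eta s\,\Theta\omega(x)+C_\eta L\varepsilon\,\Theta\omega(x)+C_\eta\max_f\Big|\int f\beta\Big|,\tag{17}$$
where $f$ runs over test functions at $(x,s)$.

*Step 3: comparison with the continuous equation.* The field $G=A\nabla\zeta_f$ is tangent to $\partial\Omega$ and satisfies $-\operatorname{div}G=f$. By (12), $\int f\beta=\int[\beta]\,G\cdot\mathbf n\,d\mathfrak m$.

Put $\gamma_i=\zeta_f(V_i)$. At a point $u$ of $F_{ij}$ we have $V_j-V_i=A(u)(X_j-X_i)+O(\varepsilon x_{ij})$. Lemma 1 therefore gives
$$[\gamma]=G\cdot\mathbf n+O(\varepsilon\varrho^{-d}),\qquad|[\gamma]|\lesssim s\varrho^{-d}.$$
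Now use (15), and cover $\Omega$ by sets $B(y,s)$ with bounded overlap:
$$\Big|\int f\beta\Big|\le\Big|\int q[\gamma]\,d\mathfrak m\Big|+C\varepsilon\int|[\beta]|\varrho^{-d}d\mathfrak m\lesssim(s+\varepsilon\Theta)\int_\Omega\omega\varrho^{-d}.$$
Splitting the last integral at $|u-x|=(h+|x-u_0|)/2$ shows that it is $O(\omega(x)\log n)$.

Substitute this into (17) and (16), and take the supremum over $x$. We obtain
$$\Theta^2\le C\Theta+(\Theta+1)\{C\eta\Theta+C_\eta\Theta/M+C_\eta\log n\}.$$
Choosing first $\eta$ small and then $M$ large gives $\Theta\lesssim\log n$. ∎

### 4.3 Variance calculation of $J_R$

For $|u-v|\le\varepsilon$ we have $|\nabla_vR|=|\nabla\zeta(v)-\nabla\zeta(u)|\lesssim(\varepsilon/h)\omega(u)$. Thus $|[R]|\lesssim(\varepsilon/h)\omega$ on $\mathcal G$. The facets of $\Omega_i$ lie in $B(V_i,s)$, so (14) and Lemma 4 give, on $\mathcal G$,
$$|\nabla_{V_i}J_R|^2\lesssim\frac{\varepsilon^2}{h^2}\,\omega(V_i)^2\Big\{n^{-2}+\frac{\varepsilon^{d+1}s^d\log^2n}{\delta_i}\Big\}.$$
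Given $V_i$, the expression in braces has expectation at most $n^{-2}$ times a power of $\log n$ depending only on $d$. Also $\int\omega^2\lesssim h^{-d}$. The Poincaré inequality on $\Omega^n$ has the same constant as on $\Omega$. Hence, for $p=p(d)$ large enough,
$$\operatorname{Var}(J_R)\lesssim\sum_iE|\nabla_{V_i}J_R|^2\lesssim\frac{\varepsilon^2(\log n)^{2p}}{h^2\,nh^d}.\tag{18}$$

### 4.4 Expectation calculation of $J_R$

The direct bound is $|J_R|\lesssim\varepsilon^2/h$. To remove the factor $1/h$, we move all the data along a volume-preserving flow, which leaves their law unchanged.

Let $\xi$ be a smooth, divergence-free vector field with compact support in $\Omega$, and put $\mathcal D_\xi=\sum_i\xi(V_i)\cdot\nabla_{V_i}$. Integration by parts gives
$$E\,\mathcal D_\xi J_\psi=0.\tag{19}$$
Define
$$c_\xi(u,v)=\xi(u)\cdot\nabla_uc+\xi(v)\cdot\nabla_vc=\xi(u)\cdot\{Q(u)-Q(v)\}-(u-v)\cdot\nabla^2\varphi(v)\xi(v).$$
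The gradient $\nabla_vc_\xi$ vanishes when $u=v$. Hence $|[c_\xi]|\lesssim\varepsilon$ on $\mathcal G$.

For the velocities $\dot V_i=\xi(V_i)$ we have $[\dot c]=[c_\xi]+\xi\cdot\mathbf n$. By (12), $\xi\cdot\mathbf n$ is orthogonal to every $[\gamma]$, so it is fixed by $\Pi$. Thus (13) and (12) give
$$\mathcal D_\xi J_\psi=\int\{\xi(u)\cdot\nabla_u\psi(u,Tu)+\xi(Tu)\cdot\nabla_v\psi(u,Tu)\}\,du-\int(\Pi[\psi])\,[c_\xi]\,d\mathfrak m.\tag{20}$$

For $l=1,\dots,d$, choose such a field $\xi_l$ equal to $e_l$ on a fixed ball about $u_0$. For example, take $(\partial_j\Psi)e_l-(\partial_l\Psi)e_j$, where $j\ne l$ and $\Psi$ is the $j$th coordinate times a cutoff. Let $\chi$ be a smooth cutoff supported strictly inside that ball and equal to one near $u_0$. With $y=v-u$, define
$$\psi^l(u,v)=y_l\int_0^1(1-t)\,(\chi\nabla\zeta)(u+ty)\cdot y\,dt .$$
The derivative of $(1-\chi)\nabla\zeta$ is bounded uniformly in $h$. Taylor's formula with integral remainder therefore gives
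$$\sum_{l=1}^d(\partial_{u_l}+\partial_{v_l})\psi^l=R+O(|y|^2).$$

On $\mathcal G$, for large $n$, $\xi_l(u)=\xi_l(Tu)=e_l$ wherever $\nabla\psi^l(u,Tu)\neq0$. So (20) yields
$$J_R=\sum_l\mathcal D_{\xi_l}J_{\psi^l}+\sum_l\int(\Pi[\psi^l])\,[c_{\xi_l}]\,d\mathfrak m+O(\varepsilon^2).$$
For $|y|\le\varepsilon$ we have $|\nabla_v\psi^l|\lesssim(\varepsilon+\varepsilon^2/h)\omega\lesssim\varepsilon\omega$. By Lemma 4, (11) and a covering by sets $B(x,s)$,
$$\int|\Pi[\psi^l]|\,d\mathfrak m\lesssim\varepsilon\log n\int\omega\lesssim\varepsilon\log^2n .$$
Take expectations, using (19) and the negligibility of $\mathcal G^c$. This gives
$$|EJ_R|\lesssim\varepsilon^2\log^2n.\tag{21}$$
Theorem 3 follows from (10), (18) and (21). ∎

## 5 Proof of Theorem 1

By (A4), $h\to0$, $\sqrt N\lesssim n^{2/(d+4)}$ and $h\sqrt N\lesssim n^{1/(d+4)}$. Hence
$$\sqrt N\,(\varepsilon_n^2\log^2n+h\varepsilon_n)\to0.\tag{22}$$
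If $h\ge\varepsilon_n(\log n)^{p+1}$, Theorem 3 and (22) give $Z_n=o_P(N^{-1/2})$. For smaller $h$, $N$ is at most a power of $\log n$, and the same conclusion follows from $|Z_n|\lesssim D_n$ and Theorem 2. Passing to subsequences covers every bandwidth sequence.

Given the data, the $K_i$'s are independent, and $\sum_iE(K_i^j\mid\text{data})=N\int K^j$ for $j\ge1$ and small $h$. It follows that
$$N^{-1}\sum_iK_i^j=\int K^j+O_P(N^{-1/2}).$$
If $K_i\ne0$, then $|V_i-u_0|\le h+D_n=o_P(1)$. Lyapunov's theorem, applied given the $X_i$'s and $\hat V_i$'s, shows that $N^{-1/2}\sum_iK_i\{Y_i-m(X_i)\}$ has the stated normal limit. At distinct points these sums eventually involve disjoint sets of observations, so the limits are independent.

Now consider the second term in the numerator of (2). Given the data, its variance is $O((h+D_n)^2/N)$, and its mean is
$$\int K_h(u-u_0)\{m(Q_n(u))-g(u_0)\}\,du=h^2\tau+o(h^2)+\nabla m(Q(u_0))\cdot Z_n+O(hD_n+D_n^2).$$
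By (22), this term equals $h^2\tau+o_P(N^{-1/2})$, which proves the limit for $\hat g$.

For $\tilde g$, the weights are $\tilde K_i=K((V_i-u_0)/h)$. The corresponding term is an i.i.d. sum with mean $h^2\tau+o(h^2)$ and variance $O(h^2/N)$, and the rest of the argument is unchanged.

Let $\Delta_n=\max_i|\hat V_i-V_i|$, for either kind of rank. If $\Delta_n=o_P(h)$, then $K_i-\tilde K_i=O(\Delta_n/h)$, and only $O_P(N)$ of these differences are nonzero. The denominators in (2) for $\hat g$ and $\tilde g$ then differ by $o_P(1)$. A conditional variance calculation shows that the first terms of the numerators differ by $o_P(N^{-1/2})$. This completes the proof of (i).

For (ii), an optimal assignment is an optimal coupling of $\nu_n$ and $\mu_n$. By Theorem 2(ii) and (8), $\Delta_n=O_P(r_n\log n)=o_P(h)$, so the previous paragraph applies. The second terms of the numerators differ by $O_P(h\cdot\Delta_n/h)$, which is $o_P(N^{-1/2})$ by assumption. ∎

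## 6 Conclusion

Under (A1)–(A4), a multivariate design can be made uniform by randomized semi-discrete transport ranks at no first-order cost relative to the true transform. The limiting variance of the kernel estimator does not involve the design density, although the bias depends on $Q$. This holds even in dimensions where the errors of the individual ranks exceed the standard error of the estimator.

Two restrictions remain. Assumption (A1) excludes unbounded or disconnected supports, reference domains with corners, and the singular spherical reference measure of [18]. For assignment ranks with the optimal bandwidth, the case $d\ge4$ is not settled here.

## References

[1] L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173:433–477, 2019.

[2] M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. *Communications on Pure and Applied Mathematics*, 40:803–847, 1987.

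[3] L. A. Caffarelli. Boundary regularity of maps with convex potentials, II. *Annals of Mathematics*, 144:453–496, 1996.

[4] S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. *Physical Review E*, 90:012118, 2014.

[5] V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45:2309–2352, 2017.

[6] V. Chernozhukov, A. Galichon, M. Hallin and M. Henry. Monge–Kantorovich depth, quantiles, ranks and signs. *Annals of Statistics*, 45:223–256, 2017.

[7] N. Deb, P. Ghosal and B. Sen. Rates of estimation of optimal transport maps using plug-in estimators via barycentric projections. *Advances in Neural Information Processing Systems*, 34, 2021.

[8] N. Deb and B. Sen. Multivariate rank-based distribution-free nonparametric testing using measure transportation. *Journal of the American Statistical Association*, 118:192–207, 2023.

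[9] F. de Gournay, J. Kahn and L. Lebrat. Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure. *Numerische Mathematik*, 141:429–453, 2019.

[10] Y. Ding, Y. Jiang, R. Li and L. Xue. Optimal transport rank regression for robust multivariate-response regression. arXiv:2611.26467, 2026.

[11] N. García Trillos and D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canadian Journal of Mathematics*, 67:1358–1383, 2015.

[12] P. Ghosal and B. Sen. Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing. *Annals of Statistics*, 50:1012–1037, 2022.

[13] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[14] A. Gloria and F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Annals of Probability*, 39:779–856, 2011.

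[15] M. Goldman and M. Huesmann. A fluctuation result for the displacement in the optimal matching problem. *Annals of Probability*, 50:1446–1477, 2022.

[16] M. Goldman, M. Huesmann and F. Otto. Quantitative linearization results for the Monge–Ampère equation. *Communications on Pure and Applied Mathematics*, 74:2483–2560, 2021.

[17] M. Goldman and F. Otto. A variational proof of partial regularity for optimal transportation maps. *Annales Scientifiques de l'École Normale Supérieure*, 53:1209–1233, 2020.

[18] M. Hallin, E. del Barrio, J. Cuesta-Albertos and C. Matrán. Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Annals of Statistics*, 49:1139–1165, 2021.

[19] T.-M. Huang. Testing conditional independence using maximal nonlinear conditional correlation. *Annals of Statistics*, 38:2047–2091, 2010.

[20] T.-M. Huang. Asymptotic distributions of kernel regression estimators for transformed data (title translated from Chinese). Research report NSC 100-2118-M-004-006, National Chengchi University, 2012.

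[21] J. Kitagawa, Q. Mérigot and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *Journal of the European Mathematical Society*, 21:2603–2651, 2019.

[22] T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman. Central limit theorems for smooth optimal transport maps. arXiv:2312.12407, 2023.

[23] T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Annals of Statistics*, 52:966–998, 2024.

[24] W. Stute. Asymptotic normality of nearest neighbor regression function estimates. *Annals of Statistics*, 12:917–926, 1984.

[25] J. Urbas. On the second boundary value problem for equations of Monge–Ampère type. *Journal für die reine und angewandte Mathematik*, 487:115–124, 1997.

[26] S.-S. Yang. Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *Journal of the American Statistical Association*, 76:658–662, 1981.
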